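\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{{\sc Theorem}}[section]
\newtheorem{lemma}[theorem]{{\sc Lemma}}
\newtheorem{proposition}[theorem]{{\sc Proposition}}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{{\sc Remark}}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\VaR}{VaR}
\DeclareMathOperator{\ES}{ES}
\DeclareMathOperator{\WVaR}{WVaR}
\DeclareMathOperator{\WES}{WES}

\begin{document}

\title[worst case value at risk]
{A dimension-free formula for the worst case value at risk under known marginals and covariances}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We determine the worst case Value at Risk, at high confidence levels, of a sum of risks whose marginal laws and full covariance matrix are given. For light tails and covariance matrices that are attainable with a fixed margin, it is asymptotically equal to the maximum of a linear function over the intersection of a box with an ellipsoid. The error is uniform in the number of risks, their sizes and the matrix. There are versions for heavy tails and rank correlations, and for large homogeneous groups the formula becomes exact at a fixed level. The proofs rest on a way of subtracting a matrix of rank one from a covariance matrix while almost preserving convex order bounds on the coordinates.
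\end{abstract}

\maketitle

\section{Introduction}

The capital held against losses $X_1,\dots,X_n$ is often computed from two inputs, a distribution for each loss and a correlation matrix. These do not determine the law of $S=X_1+\dots+X_n$. Rather than fill the gap with a parametric copula, Franke and Stolz \cite{FS} proposed to use the largest Value at Risk of $S$ that is consistent with both inputs. For $n=2$ they expressed it through a dual linear program over pairs of functions. This leaves open how large the worst case is, and how much the covariances reduce it in a portfolio with many positions.

For large $n$ there is good reason not to expect a simple answer. Even for Bernoulli marginals it is NP-complete to decide whether any joint law has the prescribed covariances \cite{Pit}. We show that this difficulty has asymptotically no influence on the worst case at high levels, as long as the data are consistent with some room to spare. The conditional means of the losses on an event of small probability obey two evident restrictions: the marginals confine them to a box, and the covariances confine them to an ellipsoid. Under the hypotheses stated in Section \ref{results} there is essentially no further restriction, whatever the dimension. The worst case is therefore given by a convex program in $n$ variables.

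Let us relate this to earlier work. With marginal information alone, the case $n=2$ was solved by Makarov \cite{Mak} and R\"uschendorf \cite{Ru82}, and for large portfolios the worst case Value at Risk is close to the sum of the Expected Shortfalls \cite{PR,EWW}. With means and covariances alone it is given by Cantelli's inequality; see El Ghaoui, Oks and Oustry \cite{EOO}, who also consider support constraints. Combining upper bounds by infimal convolution, as we shall do, is a familiar device in robust optimization \cite{CSST}. Our contribution is the matching lower bound. Dual bounds under marginal and moment constraints are developed in \cite{Ru18}, and discrete losses with bivariate information are treated in \cite{DDN}. It is known from \cite{BDV,DNS,DNV} that, for a fixed portfolio, correlation constraints may cease to have any effect at sufficiently high levels. The constructions there also prescribe the dependence on a small event. The level required depends on the portfolio, and our results locate it.

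The closest predecessor is the paper of Bernard, R\"uschendorf and Vanduffel \cite{BRV}. Given the marginals and a bound on the variance of $S$, they bound the Value at Risk by the smaller of the sum of the Expected Shortfalls and Cantelli's bound. We shall see that if the whole matrix is known, this can exceed the true worst case by an arbitrarily large factor, even in the limit of large one-factor portfolios.

\section{Worst case analysis based on marginals and a correlation matrix}
\label{results}

Let $P=(P_1,\dots,P_n)$ be the laws of the losses. We assume that they have finite means, which we subtract. Thus $\E X_i=0$, and relative errors refer to the excess over the expected loss. For each $i$ fix a nondecreasing \emph{score} $\phi_i$ such that $Z_i=\phi_i(X_i)$ has mean $0$ and variance $1$. \emph{Linear scores}, $X_i=\sigma_iZ_i$ with $\sigma_i>0$, lead to ordinary correlations. \emph{Rank scores}, $\phi_i=\sqrt{12}\,(F_i-\frac12)$ for continuous distribution functions $F_i$, lead to Spearman's rho.

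Let $\cM(P,R)$ be the set of laws on $\R^n$ with marginals $P_i$ under which $\E ZZ^\top=R$. Put $\VaR_\alpha(W)=\inf\{z:\PP(W\le z)\ge\alpha\}$ and $\ES_\alpha(W)=\frac1{1-\alpha}\int_\alpha^1\VaR_s(W)\,ds$. We are interested in
$$\WVaR_\alpha(P,R):=\sup_{\cM(P,R)}\VaR_\alpha(S),\qquad \WES_\alpha(P,R):=\sup_{\cM(P,R)}\ES_\alpha(S).$$
For $n=2$ and linear scores, the first is the quantity studied in \cite{FS}. Throughout,
$$p:=1-\alpha,\qquad \kappa:=\sqrt{\alpha/p},$$
$Q(f)$ stands for $\int f\,dQ$, $|\cdot|$ is the Euclidean norm, and $\preceq$ is the positive semidefinite order. For $\Gamma\succeq0$ define
\begin{equation}\label{K}
K_\alpha(\Gamma):=\inf_{u\in\R^n}\Big\{\sum_{i=1}^n\ES_\alpha(X_i-u_iZ_i)+\kappa\sqrt{u^\top\Gamma u}\Big\}.
\end{equation}
Expected Shortfall is subadditive, and $\ES_\alpha(W)\le\kappa(\E W^2)^{1/2}$ for centered $W$. Writing $S=\sum_i(X_i-u_iZ_i)+u^\top Z$, we obtain at every level
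\begin{equation}\label{upper}
\WVaR_\alpha(P,R)\le\WES_\alpha(P,R)\le K_\alpha(R).
\end{equation}
For linear scores and invertible $R$, Lemma \ref{dual} below gives
\begin{equation}\label{box}
\begin{split}
K_\alpha(R)=\max\big\{\sigma^\top m:\ &m^\top R^{-1}m\le\kappa^2,\\
&-\ES_\alpha(-Z_i)\le m_i\le\ES_\alpha(Z_i)\ \ \forall i\big\}.
\end{split}
\end{equation}
The bound of \cite{BRV} amounts to admitting only $u=0$ and $u=\sigma$ in \eqref{K}.

We fix $\delta\in(0,1]$ and assume from now on that
\begin{equation}\label{slack}
R=(1-\delta)R^0+\delta I\qquad\text{with}\qquad\cM(P,R^0)\ne\emptyset .
\end{equation}
Every interior point of the set of attainable correlation matrices has this form for some $\delta$. We also fix a family $\cF$ of laws with mean $0$ and variance $1$ which contains the laws of the $Z_i$. Our first hypothesis concerns the marginals only.
\begin{itemize}
\item[(H1)] The scores are linear, and $\ES_{1-t/2}(\pm Z)/\ES_{1-t}(\pm Z)\to1$ as $t\downarrow0$, uniformly over $Z$ with law in $\cF$.
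\end{itemize}

\begin{theorem}\label{main}
Assume {\rm(H1)}. For each $\tau>0$ there is $\alpha_0<1$, depending only on $\tau$, $\delta$ and $\cF$, such that
$$(1-\tau)\,K_\alpha(R)\le\WVaR_\alpha(P,R)\le K_\alpha(R)$$
for all $\alpha\ge\alpha_0$, all $n$, all $\sigma_1,\dots,\sigma_n>0$ and all $R$ as in \eqref{slack}.
\end{theorem}

\begin{remark}
~
\begin{itemize}
\item[(1)] Any finite family of standardized normal, lognormal, gamma, Weibull or bounded laws satisfies (H1). For normal marginals, \eqref{slack} just says that the correlation matrix $R$ has no eigenvalue below $\delta$.
\item[(2)] If $\cF$ is closed under $Z\mapsto-Z$, the tail condition in (H1) is also necessary. Indeed, for $n=1$ the conclusion says that $\VaR_\alpha(Z)/\ES_\alpha(Z)\to1$ uniformly, and $\ES_{1-t/2}\le2\ES_{1-t}-\VaR_{1-t}$.
\item[(3)] Condition \eqref{slack} cannot be weakened to attainability and positive definiteness. Three symmetric signs with correlations $-1/3$ have $\E S^2=1$, hence $S=\pm1$, whereas $K_\alpha(R)=3$ for $\kappa\ge3$.
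\end{itemize}
\end{remark}

For heavy tails and general scores we put a condition on $R^0$ instead. Partition each of the $n$ copies of $(0,1)$ into intervals of length at least $\beta$. A copula whose density is constant on each of the resulting boxes will be called a \emph{chessboard copula of width $\beta$} (cf.\ \cite{GH}). Fix $\beta>0$.
\begin{itemize}
\item[(H2)] The function $z^2$ is uniformly integrable over $\cF$, and some element of $\cM(P,R^0)$ has a chessboard copula of width $\beta$.
\end{itemize}
This restricts the matrix only; the worst case is still taken over all of $\cM(P,R)$. Constants may now depend on $\delta$, $\cF$ and $\beta$, but not otherwise on $n$, $P$ or $R$.

Given laws $Q_1,\dots,Q_n$ we write $m(Q):=(Q_i(\phi_i))_i$. If the $Q_i$ are the conditional laws of the losses on an event of probability $p$, in some model from $\cM(P,R)$, then $pQ_i\le P_i$ and $m(Q)m(Q)^\top\preceq\kappa^2R$. Part (a) of the next theorem is an almost exact converse.

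\begin{theorem}\label{heavy}
Assume {\rm(H2)}. For each $\eps\in(0,\delta]$ there is $\alpha_0<1$ such that the following holds for $\alpha\ge\alpha_0$.
\begin{itemize}
\item[(a)] If $pQ_i\le P_i$ for all $i$ and $m(Q)m(Q)^\top\preceq\kappa^2(R-\eps I)$, then some $\mu\in\cM(P,R)$ satisfies $\mu\ge p\,Q_1\otimes\dots\otimes Q_n$.
\item[(b)] $\sqrt{1-\eps/\delta}\;K_\alpha(R)\le K_\alpha(R-\eps I)\le\WES_\alpha(P,R)\le K_\alpha(R)$.
\item[(c)] For all $\tau\in(0,\frac12]$ and $r\in(1,2]$,
$$\WVaR_\alpha(P,R)\ge(1-\tau)K_\alpha(R-\eps I)-\frac8\tau\Big(\sum_i\ES_\alpha(|X_i|^r)\Big)^{1/r}.$$
\end{itemize}
\end{theorem}

For large portfolios one can often keep the level fixed. We say that the portfolio consists of \emph{homogeneous groups} if $\{1,\dots,n\}$ is partitioned so that $P_i$ depends only on the group of $i$, and $R_{ij}$, for $i\ne j$, only on the groups of $i$ and $j$. The number of groups is arbitrary.

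\begin{theorem}\label{fixed}
Let the scores be linear, and consider a sequence of portfolios with common $\delta$, $\cF$ and $\beta$. Then
$$\WVaR_\alpha(P,R)\big/K_\alpha(R)\longrightarrow1$$
in each of the following cases.
\begin{itemize}
\item[(a)] {\rm(H2)} holds, the portfolios consist of homogeneous groups whose minimal size tends to infinity, and $\alpha\ge\alpha_0$ is fixed. Here $\alpha_0<1$ depends only on $\delta$, $\cF$ and $\beta$.
\item[(b)] {\rm(H1)} or {\rm(H2)} holds, $\max_i|\operatorname{corr}(X_i,S)|\to0$, and $\alpha\in(0,1)$ is fixed. In this case $K_\alpha(R)\sim\kappa\sqrt{\sigma^\top R\sigma}$.
\end{itemize}
\end{theorem}

\begin{remark}
~
\begin{itemize}
\item[(1)] For rank scores, \eqref{slack} implies (H2) after halving $\delta$ (Lemma \ref{rank}). So Theorem \ref{heavy} covers Spearman matrices for all continuous marginals with finite means. Hypothesis (H2) is also automatic for discrete marginals whose atoms have mass at least $\beta$.
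\item[(2)] For identical standardized Pareto marginals of index greater than $2$ and linear scores, \eqref{box} gives $K_\alpha(R)\ge\min\{n\ES_\alpha(X_1),\kappa\sqrt{\delta n}\}$. The last term of Theorem \ref{heavy}(c), with $r=2$, is $O(\sqrt n\ES_\alpha(X_1))$, and $\ES_\alpha(X_1)=o(\kappa)$. Under (H2) we thus have $\WVaR_\alpha\sim K_\alpha$ as $n\to\infty$ and $\alpha\to1$ in any manner.
\item[(3)] Assume (H2) with linear scores, and let $z=(\ES_\alpha(Z_i))_i$. If $z^\top R^{-1}z>\kappa^2$, then $\WES_\alpha<\sum_i\ES_\alpha(X_i)$ by \eqref{box}. If $z^\top R^{-1}z\le(1-\eps/\delta)\kappa^2$ and $\alpha\ge\alpha_0$, equality holds by Theorem \ref{heavy}(b). This is the threshold at which covariances stop being informative.
\item[(4)] Let all $X_i$ have the same law, of variance $1$, and let $R_{ij}=\rho_i\rho_j$ for $i\neq j$. Suppose that the $\rho_i$ take finitely many values in $(0,1)$, each with positive limiting frequency. Let $\bar\rho$ be their limiting average and $\rho_*$ their maximum. Then, for each $\alpha\ge\alpha_0$,
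$$\lim_{n\to\infty}\frac1n\WVaR_\alpha(P,R)=\bar\rho\,\min\Big\{\kappa,\frac{\ES_\alpha(X_1)}{\rho_*}\Big\}.$$
At high levels this is $(\bar\rho/\rho_*)\ES_\alpha(X_1)$, while the bound of \cite{BRV} gives $\ES_\alpha(X_1)$.

To check (H2), divide $(0,1)$ into equal cells so finely that the cell averages of the quantile function have variance $v>\rho_*^2$, and take $\delta$ small. Draw a common cell, and let coordinate $i$ use it with probability $\rho_i/\sqrt{(1-\delta)v}$ and an independent cell otherwise. To evaluate \eqref{box}, write the points of the ellipsoid as $m_i=\rho_if+(1-\rho_i^2)^{1/2}g_i$ with $f^2+|g|^2\le\kappa^2$. Averaging over the group with $\rho_i=\rho_*$ gives $\rho_*f\le\ES_\alpha(X_1)+O(n^{-1/2})$. This yields the upper bound, and $g=0$ yields the lower bound.
\item[(5)] The levels $\alpha_0$ produced by our proofs are very close to $1$. We make no claim about the accuracy of \eqref{upper} at a particular regulatory level.
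\end{itemize}
\end{remark}

\section{Proofs of Theorems \ref{main}, \ref{heavy} and \ref{fixed}}

For a centered random variable $W$ and $t\in[0,1]$ put
$$G_W(t):=\max\{\E[Wh]:0\le h\le1,\ \E h=t\},$$
and $e_W(t):=G_W(t)/t=\ES_{1-t}(W)$ for $t>0$. The function $G_W$ is concave and nonnegative, vanishes at $0$ and $1$, and satisfies $G_{-W}(t)=G_W(1-t)$. It is sublinear in $W$. By concavity, $e_W$ is nonincreasing and
\begin{equation}\label{conc}
G_W(s)\le\max\Big\{\frac st,\frac{1-s}{1-t}\Big\}\,G_W(t)\qquad(0\le s\le1,\ 0<t<1).
\end{equation}
We write $Y\prec W$ for the convex order. For centered variables it is equivalent to $G_Y\le G_W$ \cite[Thm.~3.A.5]{SS}. It is therefore enough to check $G_{\pm Y}\le G_{\pm W}$ on $(0,\frac12]$.

All terms in \eqref{K} are nonnegative, and $R\succeq\delta I$. Hence, for $0\le\eps\le\delta$,
\begin{equation}\label{shrink}
R-\eps I\succeq(1-\eps/\delta)R,\qquad K_\alpha(R-\eps I)\ge\sqrt{1-\eps/\delta}\;K_\alpha(R).
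\end{equation}

\begin{lemma}\label{dual}
$K_\alpha(\Gamma)$ is the maximum of $\sum_i\int x\,Q_i(dx)$ over all probability measures $Q_i$ with $pQ_i\le P_i$ and $m(Q)m(Q)^\top\preceq\kappa^2\Gamma$.
\end{lemma}
\begin{proof}
The expression in braces in \eqref{K} is the maximum of
$$\sum_i\int x\,Q_i(dx)+u^\top(y-m(Q))$$
over $pQ_i\le P_i$ and $yy^\top\preceq\kappa^2\Gamma$. In terms of the densities $dQ_i/dP_i\in L^\infty(P_i)$ this set is convex and weak$^*$ compact, and the function is continuous and affine in $(Q,y)$ and in $u$. By the minimax theorem we may take the infimum over $u$ first, which enforces $y=m(Q)$.
\end{proof}

For linear scores, $Q_i(\phi_i)$ ranges over $[-e_{-Z_i}(p),e_{Z_i}(p)]$, which proves \eqref{box}.

The next lemma lets us work with convex order bounds in place of prescribed marginals.

\begin{lemma}\label{strassen}
~
\begin{itemize}
\item[(i)] Let $X$ have law $\nu$, let $\phi\in L^2(\nu)$, and let $Y\prec\phi(X)-\nu(\phi)$. There is a random probability measure $\pi$, a function of $Y$, with $\E\pi=\nu$ and $\pi(\phi)=\nu(\phi)+Y$.
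\item[(ii)] Let $\pi_i$ be random probability measures with $\E\pi_i=\nu_i$, and let $\phi_i\in L^2(\nu_i)$. The law $\E[\pi_1\otimes\dots\otimes\pi_n]$ has marginals $\nu_i$, and for $i\ne j$ it gives $\phi_i(x_i)\phi_j(x_j)$ the mean $\E[\pi_i(\phi_i)\pi_j(\phi_j)]$.
\end{itemize}
\end{lemma}
\begin{proof}
By Strassen's theorem \cite{Str}, two laws in convex order admit a martingale coupling. For (i), compose its kernel with the conditional law of $X$ given $\phi(X)$. Part (ii) follows from Fubini's theorem.
\end{proof}

For $L\ge1$, call a centered variable $V$ \emph{$L$-regular} if $\frac12\le\E V^2\le1$ and
$$e_{\pm V}(st)\le Ls^{-1/8}e_{\pm V}(t)\qquad(0<s\le1,\ 0<t\le\tfrac12).$$

\begin{lemma}\label{reg}
Let $V$ be $L$-regular.
\begin{itemize}
\item[(i)] If $Y\prec V$, $0\le h\le1$ and $\E h\le st$, with $s,t$ as above, then $\E[Y_+^2h]\le2L^2s^{3/4}\,t\,e_V(t)^2$.
\item[(ii)] $G_V(t)\ge\min\{t,1-t\}/(3L)$. In particular, a centered variable $U$ with $|U|\le a$ satisfies $U\prec3LaV$.
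\end{itemize}
\end{lemma}
\begin{proof}
For $x\le t$ we have $\VaR_{1-x}(Y)\le e_V(x)\le L(x/t)^{-1/8}e_V(t)$. Integrating the square of the right-hand side over $(0,st)$ gives (i). Apply (i) to $\pm V$ with $h=t=\frac12$ and $s=1$. Since $e_{-V}(\frac12)=e_V(\frac12)$, we get $\frac12\le\E V^2\le4L^2e_V(\frac12)^2$. Now (ii) follows from concavity and from $G_U(t)\le a\min\{t,1-t\}$.
\end{proof}

We come to the central step. A rank one matrix can be removed from a covariance matrix by subtracting a common factor $T$ from the coordinates. But we know nothing about $T$ beyond its variance, and truncating it would disturb the covariances. We therefore shrink the outcomes on which $T$ is large and raise their probability so that all second moments are preserved. Changes of density of this kind are a standard tool in the study of subspaces of $L^p$; see \cite{JS}.

\begin{proposition}\label{rankone}
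For all $L\ge1$ and $\eps>0$ there is $\eta>0$ with the following property, in every dimension. Let the $V_i$ be $L$-regular, let $c\in[\frac12,1]$, and let $Y$ be a centered vector with covariance matrix $\Gamma$ and $Y_i\prec cV_i$. If $bb^\top\preceq\Gamma$ and $\max_i|b_i|\le\eta$, then there is a centered vector $Y'$ with covariance matrix $\Gamma-bb^\top$ and $Y_i'\prec(c+\eps)V_i$ for all $i$.
\end{proposition}
\begin{proof}
After dividing $Y$ and $b$ by $c$, at the cost of a factor $2$ in $\eta$, we may take $c=1$. Let $\omega\in(0,\frac12)$ be small and put $\eta=\omega^3$.

Since $bb^\top\preceq\Gamma$, we have $b=\Gamma v$ with $v^\top\Gamma v\le1$. Let $\xi,\xi'$ be independent symmetric signs, independent of $Y$, and put
$$T:=v^\top Y+(1-v^\top\Gamma v)^{1/2}\xi'.$$
Then $\E T^2=1$ and $\E[TY]=b$, so $Y-bT$ has second moment matrix $\Gamma-bb^\top$. Define
$$B:=\{|T|>\omega^{-2}\},\qquad\lambda:=1_{B^c}+\omega|T|1_B,\qquad\Lambda:=\E\lambda^2.$$
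We have $\lambda>1/\omega$ on $B$, $\E[\lambda^21_B]\le\omega^2$, $1\le\Lambda\le1+\omega^2$, and $|T|/\lambda\le\omega^{-2}$. Pass to the probability measure $\tilde\PP:=\Lambda^{-1}\lambda^2\,\PP$ and put
$$\tilde Y:=\sqrt\Lambda\,Y/\lambda,\qquad W:=\sqrt\Lambda\,(Y-bT)/\lambda .$$
Then $\tilde\E WW^\top=\Gamma-bb^\top$ and $|W_i-\tilde Y_i|\le2\omega$. Moreover,
$$|\tilde\E\tilde Y_i|\le|\E[(\lambda-1)Y_i]|\le\omega\,\E|TY_i|\le\omega,$$
so $d:=\tilde\E W$ satisfies $|d_i|\le3\omega$. The sign $\xi$ remains symmetric and independent of $W$ under $\tilde\PP$. Thus $Y':=W-d+\xi d$ is centered under $\tilde\PP$, has covariance matrix $\Gamma-bb^\top$, and satisfies $|Y_i'-\tilde Y_i|\le8\omega$.

It remains to prove the order relation. Let $0\le h\le1$ and $\tilde\E h=t\in(0,\frac12]$, so that $\E[\lambda^2h]=\Lambda t$. We have
\begin{equation}\label{split}
\tilde\E[\tilde Y_ih]=\Lambda^{-1/2}\E[Y_ih1_{B^c}]+\Lambda^{-1/2}\E[\lambda Y_ih1_B].
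\end{equation}
The number $\E[h1_{B^c}]$ lies between $t-\omega^2$ and $\Lambda t$. By \eqref{conc}, the first term of \eqref{split} is at most $(1+2\omega^2)G_{V_i}(t)$. Next, $\E[h1_B]\le\omega^2\E[\lambda^2h]\le2\omega^2t$. By the Cauchy--Schwarz inequality and Lemma \ref{reg}(i) with $s=2\omega^2$, the second term is at most
$$\sqrt t\,\big(\E[(Y_i)_+^2h1_B]\big)^{1/2}\le2L\sqrt\omega\;G_{V_i}(t).$$
Finally, $8\omega t\le24L\omega\,G_{V_i}(t)$ by Lemma \ref{reg}(ii). Altogether,
$$G_{Y_i'}(t)\le\big(1+2\omega^2+2L\sqrt\omega+24L\omega\big)\,G_{V_i}(t).$$
The same argument applies to $-Y_i'$ and $-V_i$. Choose $\omega$ so that the factor is at most $1+\eps$.
\end{proof}

The two hypotheses provide regular variables $V_i$ which remain almost dominated by the scores after a small mass has been removed from the marginals.

\begin{lemma}\label{envelope}
Let $\eps\in(0,1]$. Put $\theta=\eps/64$ under {\rm(H1)} and $\theta=1$ under {\rm(H2)}. There are constants $L$ and $p_0>0$ and a centered vector $V$ with the following properties.
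\begin{itemize}
\item[(i)] $V_i$ is $L$-regular, its law depends only on that of $Z_i$, $V_i\prec Z_i$, $\E V_i^2\ge1-\eps/2$, and $\E V_iV_j=R^0_{ij}$ for $i\ne j$.
\item[(ii)] Let $p\le p_0$, and let $Q_i$ be a law with $pQ_i\le\theta P_i$. If $X_i'$ has law $P_i':=(P_i-pQ_i)/\alpha$ and $Z_i':=\phi_i(X_i')-P_i'(\phi_i)$, then $(1-\eps/16)V_i\prec Z_i'$.
\end{itemize}
\end{lemma}
\begin{proof}
We omit the index $i$ where possible and take $p\le\frac12$. By the Cauchy--Schwarz inequality, $pQ(|\phi|)\le\sqrt p$, and hence $|P'(\phi)|\le2\sqrt p$. Also, \eqref{conc} implies
\begin{equation}\label{t0}
e_W(t_0)\le e_W(\tfrac12)/t_0\le e_W(t)/t_0\qquad(0<t,t_0\le\tfrac12).
\end{equation}

Under (H1), let $V$ be the vector of scores under some law in $\cM(P,R^0)$. Choose $t_0\le\frac12$ such that $e_{\pm Z}(t/2)\le2^{1/8}e_{\pm Z}(t)$ for $t\le t_0$ throughout $\cF$. Iteration gives $e_{\pm Z}(st)\le2s^{-1/8}e_{\pm Z}(t)$ for $t\le t_0$, and with \eqref{t0} we obtain (i) for $L=2/t_0$. For (ii), note that $P'\ge(1-\theta)P$. For $t\le\frac12$, \eqref{conc} and Lemma \ref{reg}(ii) therefore yield
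$$G_{\pm Z'}(t)\ge(1-\theta)\,G_{\pm Z}\Big(\frac t{1-\theta}\Big)-2t\sqrt p\ge(1-2\theta-6L\sqrt p)\,G_{\pm Z}(t).$$
This suffices for small $p$.

Under (H2), choose $t_0\le\min\{\beta,\frac14\}$ such that, throughout $\cF$, events of probability $2t_0$ contribute at most $\eps/2$ to $\E Z^2$. Define the law of $V_i$ by replacing the quantile function of $Z_i$, on each of $(0,t_0)$ and $(1-t_0,1)$, by its average. Then $\E V_i^2\ge1-\eps/2$. The function $G_{V_i}$ agrees with $G_{Z_i}$ on $[t_0,1-t_0]$ and is linear on the two remaining intervals. Hence $V_i\prec Z_i$, and $V_i$ is $(1/t_0)$-regular by \eqref{t0}.

In the chessboard model, let $Y^0$ be the conditional mean of $Z$ given the box. The coordinates are independent within each box, so $\E Y_i^0Y_j^0=R_{ij}^0$ for $i\ne j$. Each value of $Y_i^0$ has probability at least $t_0$, so $G_{Y_i^0}$ is linear on the same two intervals. Since $Y_i^0\prec Z_i$, this shows that $Y_i^0\prec V_i$. Lemma \ref{strassen} now gives a joint law of the $V_i$ as required in (i).

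For (ii), the decomposition $P=\alpha P'+pQ$ gives a coupling with
$$\E|Z-Z'|\le pQ(|\phi|)+pP'(|\phi|)+|P'(\phi)|\le4\sqrt p .$$
Thus $G_{Z'}\ge G_V-4\sqrt p\ge(1-12L\sqrt p/t_0)G_V$ on $[t_0,1-t_0]$. The inequality between the outer terms extends to $[0,1]$, because $G_{Z'}$ is concave and $G_V$ is linear on the remaining intervals.
\end{proof}

Under (H1), apply Lemma \ref{reg}(i) to $\pm Z_i$ with $t=\frac12$ and $s=2p\le1$. Since $e_{Z_i}(\frac12)\le1$, we find
\begin{equation}\label{H}
pQ_i\le P_i\quad\Longrightarrow\quad Q_i(\phi_i^2)\le H^2,\qquad H:=2Lp^{-1/8}.
\end{equation}
So under either hypothesis $pQ_i(\phi_i^2)\to0$ uniformly as $p\to0$.

For $\eps\le\delta$, let $\hat V$ equal $V$ with probability $(1-\delta)/(1-\eps/2)$, and otherwise a vector with the same marginals and independent coordinates. Then $Y^*:=\sqrt{1-\eps/2}\;\hat V$ and its covariance matrix $\Gamma^*$ satisfy
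\begin{equation}\label{star}
Y_i^*\prec(1-\eps/4)V_i,\qquad\Gamma_{ij}^*=R_{ij}\ \ (i\ne j),\qquad\Gamma^*\succeq R-\eps I .
\end{equation}

\begin{proposition}\label{scenario}
Let $\eps\le\delta$, and let $\theta$ and $V$ be as in Lemma \ref{envelope}. There is a constant $p_1\in(0,\frac12]$ such that the following holds for $p\le p_1$ and laws $Q_i$ with $pQ_i\le\theta P_i$.
\begin{itemize}
\item[(i)] Let $J\subset\{1,\dots,n\}$, and let $(Y_i)_{i\in J}$ be centered with covariance matrix $\Gamma$ and $Y_i\prec(1-\eps/4)V_i$. Suppose that $m=(Q_i(\phi_i))_{i\in J}$ satisfies $mm^\top\preceq\kappa^2\Gamma$. Then there are an event $A$ of probability $p$ and random probability measures $\pi_i$ such that, for all $i,j\in J$,
$$\E\pi_i=P_i,\qquad\pi_i=Q_i\ \text{ on }A,\qquad\E[\pi_i(\phi_i)\pi_j(\phi_j)]=\Gamma_{ij}.$$
\item[(ii)] If $m(Q)m(Q)^\top\preceq\kappa^2(R-\eps I)$, then some $\mu\in\cM(P,R)$ satisfies $\mu\ge p\,Q_1\otimes\dots\otimes Q_n$.
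\end{itemize}
\end{proposition}
\begin{proof}
Put $b=m/\kappa$. Then $bb^\top\preceq\Gamma$, and $b_i^2\le pQ_i(\phi_i^2)/\alpha$ is uniformly small for small $p$. Proposition \ref{rankone} gives a centered $Y'$ with covariance matrix $\Gamma-bb^\top$ and $Y_i'\prec(1-\eps/8)V_i$. If also $p\le\min\{p_0,\eps/16\}$, then
$$Y_i'/\sqrt\alpha\prec(1-\eps/16)V_i\prec Z_i'.$$
By Lemma \ref{strassen}(i) there are $\pi_i'$ with $\E\pi_i'=P_i'$ and $\pi_i'(\phi_i)=Y_i'/\sqrt\alpha-pm_i/\alpha$. Take $A$ independent of $Y'$, and let $\pi_i=Q_i$ on $A$ and $\pi_i=\pi_i'$ elsewhere. Then $\E\pi_i=P_i$ and
$$\E[\pi_i(\phi_i)\pi_j(\phi_j)]=pm_im_j+\Gamma_{ij}-b_ib_j+\frac{p^2}\alpha m_im_j=\Gamma_{ij},$$
since $p+p^2/\alpha=\kappa^{-2}$. This proves (i). For (ii), apply (i) to $Y^*$ and put $\mu=\E[\pi_1\otimes\dots\otimes\pi_n]$. By \eqref{star} and Lemma \ref{strassen}(ii), $\mu$ belongs to $\cM(P,R)$.
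\end{proof}

To bound a quantile we use an event of slightly larger probability.

\begin{lemma}\label{level}
Let $\alpha\ge\frac12$ and $\tau\in(0,\frac12]$. Put $p'=p/(1-\tau\alpha)$, $\alpha'=1-p'$ and $\kappa'=\sqrt{\alpha'/p'}$. Then $p<p'\le2p$, $\kappa'^2=(1-\tau)\kappa^2$ and $K_{\alpha'}\ge(1-\tau)K_\alpha$. If $\PP(A)=p'$ and $\PP(S<s\mid A)\le\tau/4$, then $\VaR_\alpha(S)\ge s$.
\end{lemma}
\begin{proof}
The first two claims are direct computations. By \eqref{conc}, $e_W(p')\ge(\kappa'/\kappa)^2e_W(p)$ for centered $W$, which gives the third. Finally, $\PP(S\ge s)\ge p(1-\tau/4)/(1-\tau/2)>p$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Write $K=K_\alpha(R)$. It is enough to prove $\WVaR_\alpha\ge(1-3\tau)K$ for $\tau<\frac14$ and small $p$. Here ``small'' depends only on $\tau$, $\delta$ and $\cF$. Take $\eps=\tau\delta$, $\theta=\eps/64$, $p'$ as in Lemma \ref{level}, and $t=p'/\theta$.

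Let $Q_i^+$ and $Q_i^-$ be the normalized upper and lower tails of $P_i$ of mass $t$, so that $p'Q_i^\pm\le\theta P_i$. Under $Q_i^+$ the score is almost surely at least $(G_{Z_i}(2t)-G_{Z_i}(t))/t=2e_{Z_i}(2t)-e_{Z_i}(t)$. As $t/p$ is bounded, (H1) shows that for small $p$
\begin{equation}\label{flat}
e_{\pm Z_i}(t)\ge(1-\tau)e_{\pm Z_i}(p),\qquad\phi_i\ge(1-\tau)e_{Z_i}(p)\quad Q_i^+\text{-a.s.}
\end{equation}

Arrange that $\sigma_1\ge\dots\ge\sigma_n$, let $N=\lceil p^{-1/2}\rceil$, and let $m$ be a maximizer in \eqref{box}. For $i\le N$ put $Q_i=Q_i^+$. For $i>N$ let $Q_i$ be a mixture of $Q_i^+$ and $Q_i^-$ with $Q_i(\phi_i)=(1-2\tau)m_i$; it exists by \eqref{flat}. By \eqref{H}, the vector $m(Q)$ differs from $(1-2\tau)m$ by at most $2H$, and only in the first $N$ coordinates. Since $H\sqrt N=O(p^{-3/8})=o(\kappa)$, for small $p$ we have
$$|R^{-1/2}m(Q)|\le(1-2\tau)\kappa+2H\sqrt{N/\delta}\le(1-\tau)\kappa .$$
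By \eqref{shrink}, $m(Q)m(Q)^\top\preceq\kappa'^2(R-\eps I)$. Proposition \ref{scenario}(ii), at level $\alpha'$, gives a model in $\cM(P,R)$ and an event $A$ of probability $p'$ on which the $X_i$ are independent with laws $Q_i$.

On $A$ we have $\sum_{i\le N}X_i\ge(1-2\tau)\sum_{i\le N}\sigma_im_i$ by \eqref{flat}. If $n\le N$, we are done. Otherwise $\sum_{i>N}X_i$ has conditional mean $(1-2\tau)\sum_{i>N}\sigma_im_i$ and conditional variance at most $H^2s^2$, where $s^2=\sum_{i>N}\sigma_i^2$.

We claim that $K\ge s\sqrt N/(3L)$. If $x\in[0,1]^n$ and $|x|^2\le N$, then $x/(3L)$ is feasible in \eqref{box} for small $p$, by Lemma \ref{reg}(ii) and because $N/\delta\le\kappa^2$. If $\sigma_N\sqrt N\ge s$, take $x_i=1_{\{i\le N\}}$. If not, take $x_i=1_{\{i>N\}}\sigma_i\sqrt N/s$. In both cases $\sigma^\top x\ge s\sqrt N$, which proves the claim. By Chebyshev's inequality,
$$\PP\big(S<(1-3\tau)K\mid A\big)\le\frac{H^2s^2}{\tau^2K^2}\le\frac{9L^2H^2}{\tau^2N}=O(p^{1/4}).$$
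For small $p$ this is at most $\tau/4$, and Lemma \ref{level} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{heavy}]
Take $\alpha_0=1-p_1/2$. Part (a) is Proposition \ref{scenario}(ii) with $\theta=1$. Apply it to a maximizer for $K_\alpha(R-\eps I)$ in Lemma \ref{dual}. Then $S$ has mean $K_\alpha(R-\eps I)$ on an event of probability $p$, which together with \eqref{upper} and \eqref{shrink} proves (b).

For (c), do the same at the level $\alpha'$ of Lemma \ref{level}. On the resulting event $A$ the losses are independent, and $S$ has mean $s\ge(1-\tau)K_\alpha(R-\eps I)$. Put $\Delta=(\sum_i\ES_\alpha(|X_i|^r))^{1/r}$. By symmetrization and Jensen's inequality,
$$\E\big[|S-s|\,\big|\,A\big]\le2\,\E\Big[\Big(\sum_iX_i^2\Big)^{1/2}\,\Big|\,A\Big]\le2\Big(\sum_iQ_i(|x|^r)\Big)^{1/r}\le2\Delta .$$
Hence $\PP(S<s-8\Delta/\tau\mid A)\le\tau/4$, and Lemma \ref{level} applies.
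\end{proof}

\begin{proof}[Proof of Theorem \ref{fixed}]
(a) The loss of $\eps I$ in Theorem \ref{heavy} comes from sampling the coordinates independently given the $\pi_i$. Within large groups we can avoid it by stratified sampling, as in \cite{MBC}.

Use Lemma \ref{envelope} and Proposition \ref{scenario} with $\eps=\delta$, and let $\alpha_0=1-p_1/2$. Fix $\alpha\ge\alpha_0$ and $\tau\in(0,\frac14)$, take $\alpha'$ from Lemma \ref{level}, write $K=K_\alpha(R)$, and put $\gamma=\delta\tau^3p/(36L^2)$. Let the groups, indexed by $c$, have sizes $n_c\ge N$. Let $M$ be the matrix which maps a vector to its group averages, and put
$$D:=MM^\top=\operatorname{diag}(1/n_c),\qquad\Gamma:=M(R-\gamma I)M^\top=MRM^\top-\gamma D.$$
The matrix $R-\gamma I-(1-\delta)\E VV^\top$ is diagonal with entries in $[0,1]$. Hence $\Gamma$ is the covariance matrix of
$$Y_c:=\sqrt{1-\delta}\,(MV)_c+d_c\xi_c,$$
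where $0\le d_c\le N^{-1/2}$ and the $\xi_c$ are independent symmetric signs, independent of $V$. By sublinearity and Lemma \ref{reg}(ii), $Y_c\prec(1-\delta/2+3LN^{-1/2})V_i$ for $i$ in group $c$. For large $N$ the factor is at most $1-\delta/4$.

Take a maximizer $(Q_i)$ for $K':=K_{\alpha'}(R-\gamma I)$ in Lemma \ref{dual}. By \eqref{shrink} and Lemma \ref{level}, $K'\ge(1-2\tau)K$. Let $\bar Q_c$ be the average of the $Q_i$ over group $c$. The corresponding score means are $\bar m=M\,m(Q)$, so $\bar m\bar m^\top\preceq\kappa'^2\Gamma$. Apply Proposition \ref{scenario}(i) at level $\alpha'$, with one index from each group, to obtain $A$ and $(\pi_c)$.

Given $A$ and $(\pi_c)$, we generate the groups independently. In group $c$ we apply the quantile function of $\pi_c$ to uniform variables $U_i$, according to one of two schemes. Let $\zeta_c:=(MZ)_c-\pi_c(\phi_c)$, where $\phi_c$ is the score of the group. This variable is conditionally centered.

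In the first scheme all $U_i$ of the group coincide. Then $\E\zeta_c^2=1-\Gamma_{cc}\ge\gamma/n_c$, because $(MRM^\top)_{cc}\le1$.

In the second we draw one uniform point from each of the intervals $(\frac{j-1}{n_c},\frac j{n_c})$, independently, and assign the points to the members in random order. Split the score into its truncation to $[-a,a]$ and a remainder. By monotonicity, the oscillations of the truncated part on the $n_c$ intervals add up to at most $2a$, so its variances add up to at most $a^2$. Therefore
$$n_c\,\E\zeta_c^2\le2a^2/n_c+2\,\E\big[Z_i^21_{\{|Z_i|>a\}}\big]\le\gamma,$$
if first $a$ and then $N$ are large enough.

Choosing between the schemes by an independent biased coin for each group, we achieve $\E\zeta_c^2=\gamma/n_c$ exactly. Then $MZ$ has covariance matrix $\Gamma+\gamma D=MRM^\top$. The law of $X$ has marginals $P_i$ and is invariant under permutations within groups. For such a law the covariances of the group averages determine all correlations, so it belongs to $\cM(P,R)$.

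On $A$ we have $S=K'+\sum_cn_c\sigma_c\zeta_c$, and the last sum has unconditional second moment $\gamma|\sigma|^2$. The vector $\sqrt\delta\,\sigma/(3L|\sigma|)$ is feasible in \eqref{box}, whence $K\ge\sqrt\delta\,|\sigma|/(3L)$. Thus
$$\PP\big(S<(1-3\tau)K\mid A\big)\le\frac{\gamma|\sigma|^2}{p\,\tau^2K^2}\le\frac\tau4 .$$
Lemma \ref{level} and \eqref{upper} give the assertion.

(b) Let $s^2=\sigma^\top R\sigma$ and $b=R\sigma/s$. Then $b_i=\operatorname{corr}(X_i,S)$ and $bb^\top\preceq R$. Fix $\eps<\delta$ and put $b'=\sqrt{1-\eps/\delta}\;b$. By \eqref{shrink} and \eqref{star}, $b'b'^\top\preceq\Gamma^*$. Far along the sequence, Proposition \ref{rankone} gives $Y'$ with covariance matrix $\Gamma^*-b'b'^\top$ and $Y_i'\prec(1-\eps/8)V_i$.

Let $\xi$ be a bounded variable with mean $0$ and variance $1$, with a fixed law and independent of $Y'$. Then $Y'+b'\xi$ has covariance matrix $\Gamma^*$, and eventually $Y_i'+b_i'\xi\prec V_i\prec Z_i$ for all $i$, by Lemma \ref{reg}(ii). Lemma \ref{strassen} gives a model in $\cM(P,R)$ with $\E[Z\mid Y',\xi]=Y'+b'\xi$. In it,
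$$\E(S/s-\xi)^2=2-2\sqrt{1-\eps/\delta}.$$
As $\eps$ is arbitrary, there are models along which $S/s$ converges in law to $\xi$. Let $\xi$ take two values, the larger being $\sqrt{(1-q)/q}$ with probability $q>p$. Letting $q\downarrow p$, we obtain $\liminf\WVaR_\alpha/s\ge\kappa$. On the other hand, $\WVaR_\alpha\le K_\alpha(R)\le\kappa s$.
\end{proof}

It remains to justify the claim made about rank scores.

\begin{lemma}\label{rank}
For rank scores, a matrix of the form \eqref{slack} has a representation of the same form, with $\delta/2$ in place of $\delta$, for which {\rm(H2)} holds with $\beta=1/\lceil4/\delta\rceil$.
\end{lemma}
\begin{proof}
Let $k=\lceil4/\delta\rceil$. We have $G_Z(t)=\sqrt3\,t(1-t)$. If $W$ arises from $Z$ by averaging over $k$ equal cells, then $G_W$ interpolates $G_Z$ linearly between the multiples of $1/k$. Let $x\le t$ and $y\le1-t$ be the distances from $t$ to the ends of its cell. Then
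$$G_Z(t)-G_W(t)=\sqrt3\,xy=\frac{\sqrt3}k\,\frac{xy}{x+y}\le\frac1k\,G_Z(t),$$
so $(1-1/k)Z\prec W$. By Lemma \ref{strassen}, there is a joint law of $n$ copies of $W$ with mixed moments $(1-1/k)^2R_{ij}^0$. It defines a chessboard copula of width $1/k$ with these rank correlations. Since $(1-1/k)^2\ge1-\delta/2\ge(1-\delta)/(1-\delta/2)$, a mixture of this copula with the independence copula has rank correlations $R_{ij}/(1-\delta/2)$, as required.
\end{proof}

\end{document}
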